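# The Best Saturation Levels for the Interior-Point Primal-Dual Method on Quasi-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much Melkonian's interior-point primal-dual method for the directed Steiner tree problem can gain on quasi-bipartite graphs if its saturation level $\lambda\in[0,1]$ is chosen anew in every iteration. For a fixed $\lambda$ the known guarantee is $k/\lambda$, where $k$ is the number of terminals. First we construct instances with $O(k)$ nodes on which every choice of levels, even one made with full knowledge of the instance, gives a tree costing $\Omega(\sqrt k\log k)$ times the optimum. Then we give a randomized polynomial-time rule for choosing the levels whose expected approximation factor on $n$-node quasi-bipartite graphs is $O(\sqrt{k\log k\log n})$. Thus the best factor that the method can achieve on these graphs is $\Theta(\sqrt n\log n)$ as a function of $n$, and $\Theta(\sqrt k\log k)$ when $n$ is polynomial in $k$.

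(*Keywords:* Directed Steiner tree; Approximation algorithm; Primal-dual algorithm; Lower bound)

## 1. Introduction

A primal-dual algorithm for network design normally raises dual variables until some arc is fully paid for, and then buys that arc [4, 9]. Melkonian [6] proposed to buy the same arc but to stop the dual step early, when only a fraction $\lambda$ of its cost has been paid. In this paper we find the limits of this idea for directed Steiner trees.

In the *directed Steiner tree problem* (DST), the input is a simple digraph $G=(V,E)$ with $n$ nodes, $m$ arcs and costs $c_e\ge0$, a root $r$, and a set $T\subseteq V\setminus\{r\}$ of $k\ge2$ terminals, all reachable from $r$. An arc set is *feasible* if it contains a path from $r$ to every terminal, and OPT denotes the least cost of a feasible set. Nodes outside $T\cup\{r\}$ are *Steiner nodes*. The graph is *quasi-bipartite* if no arc joins two Steiner nodes. The dual of the cut relaxation has a variable for each $S\subseteq V\setminus\{r\}$ that contains a terminal:

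$$\max\ \sum_S y_S\qquad\text{s.t.}\quad \sum_{S:\,e\text{ enters }S}y_S\le c_e\ \ (e\in E),\qquad y\ge0. \tag{1}$$

For quasi-bipartite graphs, Melkonian proved a factor of $k$ for full steps and gave an example with ratio $\Omega(k)$. Shorter steps repair that example, but his guarantee for them is the weaker $k/\lambda$. He asked whether the guarantee can be improved and how $\lambda$ should be chosen, and suggested changing it from one iteration to the next.

Other algorithms achieve a factor of $O(\log k)$ on quasi-bipartite graphs (Hibi and Fujito [5]; Friggstad, Könemann and Shadravan [2]). Friggstad and Mousavi [3] obtained a constant factor on minor-free quasi-bipartite graphs by keeping two budgets on some arcs. They also showed that the dual solution built by full steps can be $\Omega(k)$ times smaller than OPT. Limits of related families of algorithms were studied by Polzin and Vahdati Daneshmand [8], Borodin, Cashman and Magen [1], and Paschmanns and Traub [7]. None of these results decides whether well-chosen levels can bring Melkonian's method down to $O(\log k)$, or even to $o(k)$.

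We answer both questions for quasi-bipartite graphs.

- There are instances with $O(k)$ nodes on which every sequence of levels, with any tie-breaking, has ratio $\Omega(\sqrt k\log k)$ (Theorem 1).
- A randomized polynomial-time rule has expected ratio $O(\sqrt{k\log k\log n})$ (Theorem 2). It breaks ties by an arbitrary fixed order of the arcs. It sometimes leaves the dual unchanged, so we allow $\lambda\in[0,1]$, whereas [6] takes $0<\lambda<1$.

The two bounds agree, including the logarithm, when $n$ is polynomial in $k$. Two ideas come from [3]. One is the distinction between arcs that enlarge an active set and arcs that kill one. The other is the example in which one terminal pays in advance for a long path needed by another, on which our ladders are modelled.

Section 2 describes the method. Section 3 gives the bad case example, and Section 4 gives the randomized rule and its guarantee. Section 5 lists open problems.

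## 2. The Method with Variable Saturation Levels

### 2.1 The Algorithm

Let $A$ be the set of arcs bought so far. Reachability refers to $(V,A)$ unless we say otherwise. A *leaf-component* is a strongly connected component that contains a terminal and is not reachable from the root or from a terminal outside it. Its *moat* (the violated leaf-subset of [6]) is the set of nodes that reach it. We write $a$ for the number of moats.

The *load* of an arc $e$ is the left side of its constraint in (1), and its *slack* $s(e)$ is $c_e$ minus the load. Let $q(e)$ be the number of moats that $e$ enters. Put $w(e)=s(e)/q(e)$, with $w(e)=\infty$ if $q(e)=0$.

**Algorithm 2.1** Interior-Point Primal-Dual with Variable Levels

1. Set $y=0$ and $A=\emptyset$.
2. While $A$ is infeasible:
   - select an arc $e$ with minimum $w(e)$;
   - choose a step $\Delta\in[0,w(e)]$ and raise $y_S$ by $\Delta$ for every moat $S$;
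   - add $e$ to $A$.
3. Delete redundant arcs in reverse order of purchase, and return the remaining set $F$.

Choosing $\Delta$ is equivalent to choosing a level $\lambda\in[0,1]$ for that iteration of Algorithm 3.1 in [6]. An *execution* is a run with any choice of steps and any tie-breaking. The *clock* $t$ is the sum of the steps so far. The *deadline* of an arc is $t+w(e)$. A dual step does not change deadlines, and the selected arc always has the earliest one.

Without the quasi-bipartite assumption, no choice of levels gives a bounded ratio even for $k=2$. Take a path $r,v_1,u_2,v_2,\dots,u_l,v_l,t_1$ whose first arc costs 2, whose last arc costs 3, whose arcs $(u_i,v_i)$ cost 1, and whose other arcs cost 0. Add zero-cost arcs $(v_i,t_2)$ and an arc $(r,t_1)$ of cost 4. With terminals $t_1,t_2$, every execution buys the arcs of cost 1, 2 and 3 in this order and then completes the path. It pays $l+4$, while $\mathrm{OPT}\le6$. From now on all graphs are quasi-bipartite.

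### 2.2 The Effect of a Purchase

We keep one terminal of each leaf-component as its *anchor*. The anchors and the root are called *sources*. Every terminal is reachable from a source, and no source reaches an anchor other than itself. The nodes of a moat outside its leaf-component are Steiner nodes.

When $e=(u,v)$ is about to be bought, let $M$ be the set of anchors whose moats contain $v$. Let $X$ be the set of sources outside $M$ that reach $u$.

**Lemma 1** *After the purchase, the anchors outside $M$ keep their moats. If $X\ne\emptyset$, there is no other leaf-component. If $X=\emptyset$, there is exactly one other, and it contains a member of $M$.*

**Proof:** Every new leaf-component contains an old anchor, because its terminals were reachable from old sources. An anchor outside $M$ gains no ancestors, so it keeps its moat. A source in $X$ now reaches all of $M$, so if $X\neq\emptyset$, no member of $M$ stays in a leaf-component.

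Let $X=\emptyset$, and suppose that some $p\in M$ reaches $u$. Afterwards the ancestors of $p$ are those of $u$. Also $p$ reaches all of $M$, and hence every terminal that reaches $u$. So $p$ lies in a leaf-component from which all of $M$ is reachable. If no source reaches $u$, then $u$ is a Steiner node with no entering arc in $A$. In that case $v$ is a terminal, $|M|=1$, and $u$ simply joins the moat. $\square$

Fix an order of the nodes. If $X=\emptyset$ and $|M|\ge2$, the first member of $M$ that reaches $u$ remains an anchor. Thus the set of anchors only shrinks.

**Definition 1** *A bought arc is a* growth arc *of $p$ if $M=\{p\}$ and $X=\emptyset$. Otherwise it is a* killer.

A killer lowers $a$ by at least $\max\{1,q(e)-1\}$. A growth arc $(u,v)$ of $p$ has $q(e)=1$ and the following two properties.

- **(G1)** Before the purchase, $p$ reaches every terminal that reaches $u$.
- **(G2)** After the purchase, $v$ and $p$ are in the same strongly connected component.

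**Lemma 2** *Every selected arc satisfies $a\,w(e)\le\mathrm{OPT}$ and $c_e\le\mathrm{OPT}$. The output $F$ is an arborescence with at most $2k$ arcs.*

**Proof:** The full step $\Delta=w(e)$ gives a feasible dual solution whose value is at least $a\,w(e)$ and at least $c_e$. Weak duality gives the first claim. The set $F$ is minimal feasible, so it is an arborescence in which each Steiner node has a terminal child (as in Lemma 1 of [6]). $\square$

## 3. Bad Case Example for All Saturation Levels

### 3.1 Intuition Behind the Example

A long path of arcs of small cost $\delta$ punishes short steps. To avoid buying it, the algorithm has to keep the dual solution within $\delta$ of the boundary. But then a moat that disappears leaves expensive arcs almost paid for, and a path of such arcs looks cheap. Balancing these two dangers gives $\sqrt k$.

To gain the logarithm, we force the distance to the boundary to be essentially nonincreasing. The algorithm then has a total budget of $\delta$ for slowing down the expensive paths, and it must divide this budget among logarithmically many groups of them.

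### 3.2 The Instance

A *ladder* with *owner* $p\in T$ and rungs $0,\dots,l$ has new terminals $x_1,\dots,x_l$ and new Steiner nodes $v_0,\dots,v_l$. Put $x_0=p$ and $x_{l+1}=r$. Rung $\nu$ is the arc $(x_{\nu+1},v_\nu)$. There are also zero-cost arcs $(v_\nu,x_\nu)$ for $0\le\nu\le l$ and $(p,x_\nu)$ for $1\le\nu\le l$.

A terminal $b$ *sponsors* an arc with Steiner head $v$ if there is a zero-cost arc $(v,b)$.

Let $g$ be a large integer and $h=2^g$. Put

$$\delta=h^{-12},\quad \sigma=h^{-8},\quad \gamma=h^{-14},\quad \varepsilon=\gamma/2,\quad \beta=1+2h^{-4},$$

$$J=h^7,\quad R=h^{12}g^2,\quad z=\lceil 8h^2/g^2\rceil,\quad C_j=\beta+4\sigma+j\gamma .$$

The *main terminals* are of five kinds.

1. **Bankers.** There are two groups, of sizes $h^8$ and $h^4$. Arcs $\alpha_1$ of cost 1 and $\alpha_2$ of cost $\beta$ lead from the root to two new Steiner nodes. The first group sponsors $\alpha_1$, and all bankers sponsor $\alpha_2$.

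2. **Beacons** $b_0,\dots,b_J$. An arc $f_j$ of cost $C_j$ leads from the root to a new Steiner node. It is sponsored by $b_j$ and by all bankers.

3. **The timer.** It owns a ladder with $R/\delta$ unsponsored rungs of cost $\delta$.

A ladder has *type* $(j_0,\dots,j_l)$ if rung $\nu$ costs $C_{j_\nu}+\varepsilon$ and is sponsored by all bankers and, for $\nu\ge1$, by $b_{j_{\nu-1}}$.

4. **Guards.** For $0\le j\le J$, guard $j$ owns a ladder of type $(j,\dots,j)$ with $R$ rungs.

5. **Runners.** For each *scale* $i=3,\dots,g-1$, put $K_i=2^ih^6$ and $l_i=\lfloor K_i/(2z)\rfloor$. There are $\lfloor h^8/(2^ig)\rfloor$ runners of scale $i$. Each owns a ladder of type $(K_i,K_i+z,\dots,K_i+l_iz)$.

Finally, every main terminal other than a banker has an *escape arc* from the root. It costs $3\cdot2^i\sigma$ for a runner of scale $i$, and $2h^{-7}$ for the others.

The graph is quasi-bipartite. Its size is dominated by the timer's ladder, so $n$ and $k$ are both $\Theta(h^{24}g^2)$, and $R=\Theta(\sqrt k\log k)$. The arc $\alpha_2$, the escape arcs and the zero-cost arcs form a feasible set. Therefore

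$$\mathrm{OPT}\le\beta+(2J+3)\cdot2h^{-7}+3\le10. \tag{2}$$

### 3.3 Analysis of the Example

Fix any execution. It starts by buying zero-cost arcs at clock 0 until none enters a moat. The anchors are then the main terminals, and each sponsored arc enters the moats of all its sponsors. Rung 0 of each ladder enters the moat of its owner. When the owner buys rung $\nu$, the next rung starts to enter its moat before the clock moves, since at most one zero-cost arc is needed for this. The deadline of an escape arc equals its cost as long as its head is an anchor.

A ladder is *completed* if its owner becomes reachable from $r$ without its escape arc. The escape arc is then never bought. Every other path from $r$ to the owner uses all the rungs, so $F$ contains them all.

If the ladder of the timer or of a guard is completed, then $c(F)\ge R$. In the next three lemmas we assume that this does not happen. In particular, every selected arc has $w(e)\le\delta$ until the timer's escape arc is bought.

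Call the arcs $f_j$ and the rungs of guards and runners *expensive*.

**Lemma 3** *The arcs $\alpha_1$ and $\alpha_2$ are bought in this order, before any expensive arc or escape arc. The bankers put the same total load $\Phi\in[\beta-\sigma,\beta]$ on every expensive arc.*

**Proof:** Until an expensive arc is bought, each expensive arc enters just one moat other than those of the bankers. So its load exceeds that of $\alpha_2$ by at most $t$. It costs at least $\beta+4\sigma$, so it cannot be selected while $\alpha_1$ or $\alpha_2$ has deadline at most $3\sigma$. Neither can an escape arc.

Initially $\alpha_1$ has deadline $\sigma$, and $\alpha_2$ has deadline $\beta/(h^8+h^4)>\sigma$. So $\alpha_1$ is bought first. Since $w(\alpha_1)\le\delta$, its load is then in $[1-h^{-4},1]$. The deadline of $\alpha_2$ now lies in $[2\sigma,3\sigma]$. When $\alpha_2$ is bought, its slack is at most $h^4\delta=\sigma$, and its load is $\Phi$. $\square$

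Put $d_j=C_j-\Phi$, so that $d_{j+1}=d_j+\gamma$ and $d_j\le5\sigma+j\gamma$. The escape arc of a runner of scale $i$ costs more than $d_{2K_i}$. The other escape arcs cost more than $d_J$.

**Lemma 4** *The arcs $f_0,\dots,f_J$ are bought in this order, say at clock values $t_0,\dots,t_J$. There are numbers $h^2\ge\Lambda_0\ge\dots\ge\Lambda_J\ge0$ such that*

$$t_{j'}-t_j\le\gamma\,(j'-j+\Lambda_j-\Lambda_{j'})+\varepsilon\qquad\text{for }j\le j'. \tag{3}$$

**Proof:** We show by induction over the iterations that $b_j$ remains an anchor until $f_j$ is bought, and that a rung of cost $C_j+\varepsilon$ is bought only after $f_j$.

While $b_j$ is an anchor, $f_j$ has deadline $d_j$. An initial rung of cost $C_j+\varepsilon$ has deadline $d_j+\varepsilon$. Consider a later rung, of cost $C_{j'}+\varepsilon$ and sponsored by $b_j$, where $j\le j'$. The previous rung costs $C_j+\varepsilon$. So until $f_j$ is bought, our rung enters only the moat of $b_j$ and has deadline $d_{j'}+\varepsilon>d_j$. If the previous rung is then bought at clock $\tau\ge t_j$, our rung gets the deadline

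$$d_{j'}+\varepsilon+(\tau-t_j)>d_{j'} . \tag{4}$$

This completes the induction and gives the order of the $f_j$.

Let $\ell_j=d_j-t_j\ge0$ be the slack left on $f_j$. The timer forces $\ell_0\le\delta$. Rung 0 of guard $j$ is bought before $f_{j+1}$. From then until $f_J$ is bought, a zero-cost arc or a rung with slack at most $\ell_j+\varepsilon$ enters the moat of this guard. Hence $\ell_{j'}\le\ell_j+\varepsilon$ for all $j'>j$.

Put $\Lambda_j=\gamma^{-1}\min\{\ell_0,\dots,\ell_j\}$. Then $\gamma\Lambda_j\le\ell_j\le\gamma\Lambda_j+\varepsilon$, and (3) follows from $t_{j'}-t_j=\gamma(j'-j)+\ell_j-\ell_{j'}$. $\square$

Call scale $i$ *good* if $\Lambda_{K_i}-\Lambda_{2K_i}\le4h^2/g$. These differences sum to at most $h^2$, so at least $g/2$ scales are good.

**Lemma 5** *Every runner of a good scale completes its ladder.*

**Proof:** Write $K=K_i$, $l=l_i$ and $j_\nu=K+\nu z$. Define integers

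$$D_0=1,\qquad D_{\nu+1}=D_\nu+2+\lfloor\Lambda_{j_\nu}-\Lambda_{j_\nu+D_\nu}\rfloor,$$

where for the moment an index larger than $2K$ is read as $2K$. We first show that no such index occurs.

Put $\mu_0=\Lambda_{j_0}-\Lambda_{j_0+D_0}$ and $\mu_\nu=\Lambda_{j_{\nu-1}+D_{\nu-1}}-\Lambda_{j_\nu+D_\nu}$ for $\nu\ge1$. These numbers are nonnegative and sum to at most $4h^2/g\le zg/2$. The difference $\Lambda_{j_\nu}-\Lambda_{j_\nu+D_\nu}$ is at most the sum of $\mu_\kappa$ over those $\kappa\le\nu$ with $j_\kappa+D_\kappa>j_\nu$. A given $\kappa$ occurs for at most $1+D_\kappa/z$ values of $\nu$. So for $\nu\le l$,

$$D_\nu+z\le 1+2l+z+\sum_{\kappa<\nu}\frac{\mu_\kappa}{z}(D_\kappa+z).$$

By induction (the discrete Gronwall inequality),

$$D_\nu+z\le(1+2l+z)\prod_{\kappa<\nu}\Big(1+\frac{\mu_\kappa}{z}\Big)\le\Big(1+z+\frac Kz\Big)e^{g/2}\le\frac K2 .$$

The last step holds for large $g$, because $e^{g/2}\le h$, $K\ge h^6$ and $8h^2/g^2\le z\le h^2$. Thus $j_\nu+D_\nu\le2K$.

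Now we show that rung $\nu$ is bought before $f_{j_\nu+D_\nu}$. The escape arc cannot interfere, since its deadline exceeds $d_{2K}$. Rung 0 has deadline $d_{j_0}+\varepsilon<d_{j_0+1}$. If the claim holds for $\nu$, then rung $\nu$ is bought at a clock value $\tau\le t_{j_\nu+D_\nu}$. By (3) and (4), the next rung has deadline at most

$$d_{j_{\nu+1}}+\gamma\,(D_\nu+1+\Lambda_{j_\nu}-\Lambda_{j_\nu+D_\nu})<d_{j_{\nu+1}+D_{\nu+1}} .$$

So the claim holds for $\nu+1$, and all the rungs are bought. $\square$

**Theorem 1** *For every sufficiently large $k$, there is a quasi-bipartite instance with $k$ terminals and $O(k)$ nodes on which every execution of Algorithm 2.1 returns a tree of cost $\Omega(\sqrt k\log k)\cdot\mathrm{OPT}$.*

**Proof:** The runners of one scale have $(1+o(1))h^{12}g/16$ rungs in total, each of cost at least 1. Either the timer or a guard completes its ladder, or Lemma 5 applies to at least $g/2$ scales. In both cases $c(F)\ge R/40$, and (2) gives the ratio. Consecutive values of $g$ give values of $k$ within a constant factor of each other. For the values in between, attach extra terminals to the root by zero-cost arcs. $\square$

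## 4. A Randomized Choice of Saturation Levels

The parameters of Section 3 are not used below.

### 4.1 Intuition Behind the Rule

We keep the dual solution at a distance $\theta$ from the boundary and let $\theta$ decrease slowly. The dangerous arcs are those that one moat buys after other moats have paid for them. Because $\theta$ decreases, a moat that reaches such an arc slightly earlier leaves it with a larger head start. Along a long chain of these arcs a head start grows exponentially, while the total time is bounded. So only a few starting times can lead to a long chain, and a random delay is likely to miss all of them.

For this argument, the delay of one moat must not affect the others. The tickets defined below reserve time for a delay whether or not it is used.

### 4.2 The Rule

Assume for now that the costs are scaled so that $1/2\le\mathrm{OPT}\le1$. For an integer $1\le N\le k$, put

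$$\delta=1/N,\qquad \eta=\delta/(3Nm),\qquad Q=n^9 .$$

Ties are broken by a fixed order of the arcs. In the *preliminary stage*, while $a>N$, we take $\Delta=0$. The rest of the run is the *main stage*, which we describe in continuous time. It starts with $\theta=3\delta$. While the clock runs, the variable of each moat grows at rate 1, and $\theta$ falls at rate $\delta a$.

**Lives.** Each anchor begins a *life* at the start of the main stage. A killer ends the lives of the anchors in $M$. It also ends the life of the first member of $X$, if there is one and it is an anchor. By Lemma 1, at most one of these anchors survives, and it begins a new life. So if there are $a$ anchors at some moment, there are at most $2a$ current and future lives. Each life $L$ has an independent random *delay* $U_L$, uniform on $\{\eta/Q,2\eta/Q,\dots,\eta\}$.

**Tickets.** A life $L$ with anchor $p$ is issued tickets once. It gets a ticket $(f,L)$ for each arc $f$ that enters its moat at that moment. The *value* of the ticket is $c_f$ minus the following three amounts:

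- the load put on $f$ by the moats of terminals that are no longer anchors;
- the load put on $f$ by the moats of $p$ before the issue;
- the time since the issue.

As long as $f$ enters the moat of $p$, the value is at least $s(f)$. If moreover the head of $f$ lies in no other moat, the value equals $s(f)$.

**Algorithm 4.1** The Main Stage

Until $A$ is feasible, apply the first applicable rule.

1. If some arc has $w(e)<\theta$, buy the first arc with minimum $w(e)$.
2. If some lives have not yet been issued tickets, issue their tickets.
3. If some ticket has value $\theta$ or some arc has $w(e)=\theta$, take the first such item in the order of the arcs. The tickets of an arc precede the arc itself, and are ordered by their anchors.
   - If the item is an arc, buy it.
   - If it is a ticket $(f,L)$, *fire* it: destroy it and lower $\theta$ by $\eta$. If $f$ still enters the moat of $L$, *wait*, that is, run the clock for time $U_L$, and then buy $f$.
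4. Run the clock until Rule 3 applies.

After each purchase of a killer, lower $\theta$ by $\eta$. Then destroy the tickets of the lives that ended and all tickets of value less than $\theta$.

**Lemma 6** *The rule defines an execution of Algorithm 2.1, and $\delta\le\theta\le3\delta$ throughout the main stage. Whenever the clock runs, every arc has $w(e)\ge\theta$. A growth arc of $L$ for which $L$ received a ticket is bought through that ticket.*

**Proof:** Tickets are issued with value at least $\theta$. Just before a ticket fires, all ticket values and all $w(e)$ are at least $\theta$. They fall at rate at most 1, so they stay strictly above the lowered $\theta$ for a time $\eta$, unless a purchase changes them. In particular, this holds throughout a wait. Rule 4 stops at the first equality. This proves that $w(e)\ge\theta$ whenever the clock runs.

As long as $\theta>0$, the dual solution is feasible and has value at most 1. So the continuous decrease of $\theta$ is at most $\delta$. There are at most $N$ killers and $2Nm$ tickets, which lower $\theta$ by at most another $\delta$.

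If $(f,L)$ fires while $f$ enters the moat of $L$, then $\theta\le w(f)\le s(f)\le\theta$ just before the firing. So $f$ is the first arc with minimum $w$. The same is true of every other bought arc. Running the clock preserves the order of the values $w(e)$, so we have an execution of Algorithm 2.1.

Finally, an arc with a ticket has $s(f)\ge\theta$ from the issue on. So while $f$ enters the moat of $L$, the ticket cannot be destroyed for having a small value. If $f$ is bought as a growth arc, then $w(f)=s(f)$ equals the ticket's value, and Rule 3 takes the ticket first. $\square$

### 4.3 Chains Contain Few Subsidized Arcs

**Definition 2** *Let $e$ be a growth arc of a life $L$. If the head of $e$ joined the moat during $L$, the growth arc whose purchase brought it in is the* parent *of $e$. A* chain *is a sequence of growth arcs of one life, each the parent of the next. An arc is* subsidized *if it has a parent and has received load from the moat of another anchor.*

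**Lemma 7** *Let $e$ be a subsidized arc that is not bought through a ticket. Then $e$ is bought at least $\eta$ later than its parent, and at least $\eta$ later than the last payment to $e$ by another anchor.*

**Proof:** Let $\theta^*$ be the value of $\theta$ at the end of that last payment. Then $s(e)\ge\theta^*$ at that moment. Since $e$ is a growth arc, the other anchor is removed by a killer before $e$ is bought. So $s(e)\le\theta\le\theta^*-\eta$ at the purchase. The difference is paid at rate 1 by the moat that buys $e$, and this moat pays only after the parent is bought. $\square$

Number the lives in the order in which they begin, breaking ties by their anchors, and draw the delays in advance. Fix a life $L$, with anchor $p$, and fix all the other delays. An *event* is a purchase, an issue of tickets, or a firing. The purchase of a growth arc of $L$ is *private*. All other events are *public*.

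**Lemma 8** *Consider two runs that differ only in $U_L$. If in both runs $L$ is still alive after all events at time $t$, then up to that point the runs have the same public events, in the same order and at the same times.*

**Proof:** The runs coincide until the tickets of $L$ have been issued. Suppose that they have had the same public events so far, with the same effects on anchors and lives. By (G2), the head of a private arc lies in the leaf-component of $p$. So no path from another source, and no path to another anchor, uses a private arc. Until the next public event, the runs therefore agree on the following:

- the moats of the other anchors, and the loads that they have paid;
- the sources other than $p$ that reach any given node;
- the number $\theta$, the tickets and their values.

Suppose that the first run has its next public event at time $t'\le t$, and the second has none earlier. If the event ends a wait of another life, it is also the next event of the second run.

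Otherwise the event is chosen by Rules 1–3. The second run is not in a wait at time $t'$. Indeed, a wait of another life would be shared by both runs. Also, for a time $\eta$ after a ticket of $L$ fires, all tickets and all arcs with heads outside the moat of $p$ stay above $\theta$.

An issue or a firing is available in the second run as well. Suppose that the event is the purchase of an arc $e$. Its head is outside the moat of $p$ in the first run, so $p$ has never paid for $e$ there. In the second run, $s(e)$ is no larger and $q(e)$ is no smaller. Thus $e$ is available with at least the same priority under Rules 1–3. It cannot be private, because it enters another moat.

It follows that the second run also has its next public event at time $t'$, with at least the same priority. By symmetry, the two events are the same.

If this event is a purchase, then $p\notin M$ and $p$ is not the first member of $X$ in either run, since $L$ survives. The sets $M$ and $X\setminus\{p\}$ agree in the two runs. So $X$ is empty in both or has the same first member in both. Hence the same anchors are removed and the same lives end. $\square$

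Let *phase* $j$ be the part of the main stage in which $2^{j-1}<a\le2^j$, for $0\le j\le\lceil\log_2N\rceil$. Put

$$\rho_j=2^{j-1}\delta<1,\qquad D_j=\lceil2\ln Q/\rho_j\rceil ,$$

so that $(1+\rho_j)^{D_j}\ge Q$.

**Lemma 9** *With probability at least $1-8/n^2$, for every $j$, every chain contains at most $D_j$ subsidized arcs bought in phase $j$.*

**Proof:** Call $L$ *$(j,x)$-deep* if it has a chain $e_0,\dots,e_s$ such that

- $e_0$ is bought through a ticket;
- $e_s$ is subsidized and has tail $x$;
- at least $D_j$ of $e_1,\dots,e_s$ are subsidized and bought in phase $j$.

If the conclusion fails, then some life is deep. To see this, extend the offending chain backwards as far as possible. The clock does not move between the start of a life and the issue of its tickets. So by Lemma 7, the arcs bought before the issue are not subsidized. The first arc of the chain bought after the issue has a ticket, and by Lemma 6 it can serve as $e_0$. The later arcs are not bought through tickets.

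Fix $L$, $j$, $x$ and the other delays. Suppose that $L$ is $(j,x)$-deep for two values $U<U'$ of $U_L$. We claim that $x$ joins the moat at least $\eta$ earlier in run $U$ than in run $U'$.

Take the chain of run $U'$, with purchase times $\tau_0\le\dots\le\tau_s$. Put $g_0=U'-U\ge\eta/Q$. For $i\ge1$, put $g_i=\min\{\eta,(1+\rho_j)g_{i-1}\}$ if $e_i$ is subsidized and bought in phase $j$, and $g_i=g_{i-1}$ otherwise. Then $g_s=\eta$. By Lemma 7, the times $\sigma_i=\tau_i-g_i$ are nondecreasing, and $\tau_{s-1}\le\sigma_s$.

Suppose that the claim is false. Then $L$ survives time $\sigma_s$ in both runs, so Lemma 8 applies up to that time. We show by induction that in run $U$ the tail of $e_i$ is in the moat after the events at time $\sigma_i$. For $i=s$ this is a contradiction.

The ticket of $e_0$ fires at time $\tau_0-U'$ in both runs. In run $U$, either the tail of $e_0$ is already in the moat, or $e_0$ is bought at time $\sigma_0$. This settles $i=0$.

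Let $i\ge1$. In run $U'$, the head of $e_i$ reaches the tail of $e_{i-1}$ by a path $P$ bought before $e_{i-1}$. This path contains no private arc, since otherwise the head of $e_i$ would already have been in the moat. So in run $U$, too, every arc of $P$ is bought before $L$ begins or as a public event by time $\tau_{i-1}\le\sigma_s$.

Suppose that some arc of $P$ were still missing in run $U$ when the tail of $e_{i-1}$ joined the moat. The last missing arc along $P$ would then have its head in the moat, and its later public purchase would end $L$. This is impossible. Hence the head of $e_i$ is in the moat by time $\sigma_{i-1}$.

Let $\theta'$ be the value of $\theta$ when run $U'$ buys $e_i$. The slack of $e_i$ is then at most $\theta'$. By Lemma 7, all payments to $e_i$ by other anchors were made by time $\sigma_i$, so they are made in run $U$ as well. If the tail of $e_i$ is still outside the moat in run $U$, then $p$ has paid for $e_i$ throughout $[\sigma_{i-1},\sigma_i]$, and so

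$$s(e_i)\le\theta'+(\tau_i-\tau_{i-1})-(\sigma_i-\sigma_{i-1})=\theta'+g_i-g_{i-1}.$$

After the events at time $\sigma_i$, both runs have the same $\theta$. It is at least $\theta'+\delta a'g_i$, where $a'$ is the number of moats when run $U'$ buys $e_i$. We have $\delta a'g_i>g_i-g_{i-1}$. This is clear if $g_i=g_{i-1}$, and otherwise it follows from $\delta a'>\rho_j$. Thus $w(e_i)<\theta$ as the clock leaves $\sigma_i$, contrary to Lemma 6. This completes the induction and proves the claim.

The clock never exceeds 1. So at most $1+1/\eta\le4n^4$ values of $U_L$ make $L$ $(j,x)$-deep. There are at most $2n$ lives, $n$ phases and $n$ nodes. The probability that some life is deep is therefore at most $8n^7/Q$. $\square$

### 4.4 The Output Consists of Few Chains

**Lemma 10** *Fix a moment of the main stage with arc set $A_0$ and $a_0$ anchors. The growth arcs in $B=F\setminus A_0$ can be partitioned into $O(a_0)$ chains.*

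**Proof:** Call the anchors and sources of this moment *old*. For $e\in B$, let $A_e$ be the set of arcs bought before $e$. Let $R_e$ be the set of nodes reachable from $r$ in $H_e=(A_e\cup F)\setminus\{e\}$. Reverse deletion kept $e$, so $H_e$ is infeasible. Hence some old anchor lies outside $R_e$. Every such anchor is below $e$ in $F$.

Thus $B$ is contained in the union of the paths of $F$ from $r$ to the old anchors. Cut this tree at the old anchors and at its branching nodes. This gives at most $2a_0$ paths, which we call *stretches*. They have the following property.

$(*)$ *If $e\in B$, then no node that comes after $e$ on its stretch is in $R_e$.*

Otherwise all old anchors below $e$ would be in $R_e$.

A growth arc $e\in B$ of an anchor $p$ is *regular* if $p\notin R_e$, and *irregular* otherwise.

*Step 1: there are at most $5a_0$ irregular arcs.* At most $4a_0$ arcs are first or last among the $B$-arcs of a stretch. Let $e=(u,v)$ be any other irregular arc. The leaf-component of $p$ in $A_e$ lies in $R_e$, while $v\notin R_e$ by $(*)$. So $v$ is a Steiner node. Hence $u$ and the successor $x$ of $v$ on the stretch are terminals.

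Choose old sources $z$ and $z'$ that reach $u$ and $x$, respectively, in $A_0$. Applying $(*)$ to the first $B$-arc of the stretch shows that both are old anchors lying at or below the end of the stretch. We have $z\in R_e$ by (G1), and $z'\notin R_e$ by $(*)$. Represent $e$ by an undirected edge $zz'$.

These edges form a forest on the old anchors. Suppose that they contain a cycle, and take the edge of the cycle whose arc $e$ has the least depth in $F$. The two ends of any other edge of the cycle reach each other in $H_e$. Each end goes through $A_0$ to the corresponding node $u$ or $x$, and then down $F$ to the other end. These paths avoid $e$ by the choice of $e$. So exactly one edge of the cycle joins $R_e$ to its complement, which is impossible. Hence there are fewer than $a_0$ edges.

*Step 2: linking consecutive arcs.* Let $f$ and $e$ be consecutive $B$-arcs of a stretch, with $f$ above $e$. Suppose that both are growth arcs, and that $e$ is regular, with anchor $p$ and life $L$. The head of $f$ is in $R_e$, and it reaches the tail of $e$ in $A_0$. Since $p\notin R_e$, the head of $f$ joins the moat of $p$ exactly when $e$ is bought. There are three cases.

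(i) *$f$ is bought after $e$ and during $L$.* Then $f$ is a growth arc of $L$, and $e$ is its parent.

(ii) *$f$ is bought before $e$.* By (G2), the anchor $p'$ of $f$ is strongly connected with the head of $f$ in $A_e$. So $p'$ reaches the tail of $e$ but does not reach $p$. By (G1), buying $e$ merges the strongly connected components of the old anchors $p$ and $p'$. This happens fewer than $a_0$ times.

(iii) *$f$ is bought after $L$ has ended.* This happens for at most one $e$ per life. Suppose that $e'$ is a second such arc of $L$. Both $e$ and $e'$ are regular, so both lie on the path of $F$ from $r$ to $p$. By symmetry, let $e'$ be above $e$. Since $e'\ne f$, it is also above $f$, so its head is in $R_f$. By (G2), the heads of $e$ and $e'$ are strongly connected in $A_f$. Thus the head of $e$ is in $R_f$, contrary to $(*)$.

Link $e$ to $f$ in case (i). The links partition the growth arcs of $B$ into chains. A chain can end only at the first $B$-arc of a stretch, at an irregular arc, at an arc whose preceding $B$-arc is a killer, or in case (ii) or (iii). Each of these occurs $O(a_0)$ times. $\square$

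### 4.5 Theoretical Guarantee for the Rule

**Theorem 2** *Given a quasi-bipartite instance and any fixed tie-breaking order of its arcs, a randomized polynomial-time algorithm finds steps for Algorithm 2.1 such that the expected cost of the output is $O(\sqrt{k\log k\log n})\cdot\mathrm{OPT}$.*

**Proof:** By Lemma 2, every execution costs at most $2k\cdot\mathrm{OPT}$. So we may assume that $\mathrm{OPT}>0$ and $k\ge\log_2k\log_2n$. For the same reason, the exceptional event of Lemma 9 adds only $O(\mathrm{OPT})$ to the expectation. Suppose that the costs are scaled as in Subsection 4.2 and that this event does not occur.

An arc bought in the preliminary stage costs $q(e)w(e)\le q(e)/N$ and lowers $a$ by at least $q(e)-1$. So such arcs contribute at most $3k/N$ to $c(F)$. The killers of the main stage contribute at most $N$.

The cost of a growth arc of the main stage is its slack plus its load at the time of purchase. Each slack is at most $3\delta$, so the slacks contribute at most $6k/N$.

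To bound the loads, apply Lemma 10 at the start of phase $j$. The growth arcs of $F$ bought in this phase form $O(2^j)$ chains. In one chain, the first arc and the at most $D_j$ subsidized arcs have load at most 1 each. The load of any other arc is the time between the purchase of its parent and its own purchase, and these times sum to at most 1. So phase $j$ contributes $O(2^j(D_j+2))=O(N\log n)$. There are $O(\log k)$ phases, and therefore

$$c(F)=O(k/N+N\log k\log n).$$

Taking $N=\lceil\sqrt{k/(\log_2k\log_2n)}\rceil$ gives the bound.

It remains to find the scaling. If $d$ is the largest distance from $r$ to a terminal, then $d\le\mathrm{OPT}\le kd$. So one of $O(\log k)$ numbers $2^id$ lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. Simulate the rule with each of them as the unit of cost, abandon a run if $\theta$ would fall below $\delta$, and keep the cheapest execution. Each run has polynomially many events, and each event time is found from a linear equation. $\square$

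**Corollary 1** *For a quasi-bipartite instance, consider the ratio of its cheapest execution to OPT. The worst case of this ratio over instances with at most $n$ nodes is $\Theta(\sqrt n\log n)$. For each fixed $c>1$, its worst case over instances with $k$ terminals and at most $k^c$ nodes is $\Theta(\sqrt k\log k)$.*

## 5. Future Directions

The following questions remain open.

- *Very many Steiner nodes.* Theorems 1 and 2 do not match when $n$ is superpolynomial in $k$. Can $\log n$ be replaced by $\log k$ in Theorem 2? The main obstacle is that our rule issues one ticket per arc.

- *Derandomization.* Good levels exist for every quasi-bipartite instance, but we find them by random delays. Can a deterministic polynomial-time algorithm that sees the whole instance find them?

- *Special graph classes.* Our example uses large complete bipartite subgraphs between bankers and expensive arcs. What do the best levels achieve on planar quasi-bipartite graphs?
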